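\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\bm{W}}
\newcommand{\A}{\bm{A}}
\newcommand{\R}{\bm{R}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Pp}{\bm{P}^{\perp}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\f}{\bm{f}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\va}{\bm{a}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vv}{\bm{v}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\BC}{\mathsf{BC}}
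\newcommand{\TSE}{\mathrm{TSE}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\sys}{\textsc{Peel}}
\newcommand{\grow}{\textsc{Grow}}
\newcommand{\shrink}{\textsc{Shrink}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Matching the optimal matrix mechanism on high-dimensional workloads in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present \sys, a differentially private mechanism for arbitrary workloads of linear queries that each mention a bounded number of attributes. It runs in time polynomial in the size of the workload and the data, although the domain may be exponentially large. On every such workload and every dataset, its expected squared error is within a polylogarithmic factor of that of the best matrix mechanism on the full domain. This holds against the best Laplace strategy under pure differential privacy, and against the best Gaussian strategy under concentrated differential privacy. Earlier scalable matrix mechanisms are known to be near-optimal only for symmetric workloads such as marginals. \sys{} chooses its strategy from the data, and we show that this is computationally necessary. Unless NP has randomized quasi-polynomial time algorithms, every efficient mechanism with data-independent noise loses a factor $2^{\log^{1-\gamma}m}$ to the best Gaussian strategy, for every $\gamma>0$, already on workloads of $m$ two-attribute counting queries.
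\end{abstract}

\section{Introduction}

Statistical agencies publish large batches of tabulations from a single confidential table. The table may have many attributes, but a typical published statistic involves only a few: a range of ages within a set of occupations, for example, or an income bracket within a region. The agency wants to answer the whole batch, called the \emph{workload}, as accurately as differential privacy~\cite{dmns} allows.

The matrix mechanism~\cite{li} is the standard method. It \emph{selects} a set of strategy queries, \emph{measures} them with noise, and \emph{reconstructs} the workload answers. Finding the best strategy is an optimization problem with one constraint for every possible record, so its size is exponential in the number of attributes. For Laplace noise it is also non-convex.

McKenna, Miklau, Hay and Machanavajjhala~\cite{hdmm} set out to obtain this accuracy at high-dimensional scale. Their mechanism, HDMM, stores a workload as a union of Kronecker products and searches restricted families of strategies. It works well in practice, but has no approximation guarantee for general unions. Later work found exactly optimal Gaussian strategies for marginals~\cite{rp} and for circular product queries~\cite{wff}. QuerySmasher~\cite{qs} accepts every workload that can be answered from small marginals, and is optimal within a restricted class of strategies. To our knowledge, the general question has remained open even for queries on two attributes: can a polynomial-time mechanism come close to the best matrix mechanism on \emph{every} such workload?

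\subsection*{Overview of approach and contributions}

We show that the answer is yes, and that such a mechanism has to be data-dependent. Call a workload \emph{$r$-local} if each query depends, in an arbitrary way, on at most $r$ attributes. Fix $r$, and let $L$ be the logarithm of the size of the workload and the data.

\begin{itemize}
\item \sys{} runs in polynomial time on every $r$-local workload. Under concentrated differential privacy, its total squared error is $O(L^5)$ times that of the best Gaussian matrix mechanism. Under pure differential privacy, it is $O(L^{r+10})$ times that of the best Laplace matrix mechanism (Theorem~\ref{thm:main}). The first bound is near-optimal among all mechanisms once datasets may have polynomial size.
\item Strategy selection is hard. For $2$-local workloads, the error of the best Laplace or Gaussian strategy is quasi-NP-hard to approximate within $2^{\log^{1-\gamma}m}$. Efficient mechanisms with data-independent noise of any distribution must lose this factor to the best Gaussian strategy (Theorem~\ref{thm:hard}).
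\item The guarantee adapts to the data. For an explicit workload, \sys{} satisfies pure differential privacy and competes with a Gaussian matrix mechanism that is told in advance which domain elements occur in the dataset (Corollary~\ref{cor:support}).
\end{itemize}

The proof has two parts. First, we split the contribution of a record into pieces, one for each small set of attributes, and show that little is lost by measuring these blocks separately. What remains is to share the privacy budget among the blocks so that no possible record overspends. Checking this is a constraint satisfaction problem, which is the source of the hardness.

Second, we avoid that problem by checking only the records in the data. A private greedy procedure finds low-dimensional subspaces that bring most records within budget. Each remaining record gives up some of its pieces, and their sum is small enough to be recovered by the lasso. We repeat this at geometrically decreasing scales.

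\subsection*{Organization}

Sections~\ref{sec:data} and~\ref{sec:privacy} give the model and the privacy background. Section~\ref{sec:blocks} reduces local workloads to blocks. Sections~\ref{sec:select} and~\ref{sec:measure} describe the select, measure and reconstruct steps, and Section~\ref{sec:peel} assembles them. Section~\ref{sec:hard} gives the hardness results, and Section~\ref{sec:related} reviews related work. The longer proofs are in the appendix.

\section{Data model and query representation}\label{sec:data}

A record $t$ has $d$ attributes, each with a finite domain. For $T\subseteq[d]$, let $\dom(T)$ be the product of the domains of the attributes in $T$, and let $\dom=\dom([d])$. A dataset $D$ is a multiset of records, with data vector (histogram) $\x$. We assume a public bound $n\ge1$ on $|D|$. It is needed for accuracy and not for privacy.

A workload consists of $m$ functions $q:\dom\to\mathbb{R}$, with any query weights absorbed into them. We view it as a matrix $\W$ with columns $\W(t)=(q(t))_q\in\mathbb{R}^m$. The true answer is $\W\x=\sum_{t\in D}\W(t)$.

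\begin{definition}[Local workload]
A workload is \emph{$r$-local}, for $r\ge1$, if each query $q$ depends only on a set $S_q$ of at most $r$ attributes. The query is given by its table of values on $\dom(S_q)$. A \emph{block} is a set $T$ contained in some $S_q$. We write
\[
N=\sum_{T\text{ a block}}|\dom(T)|,\qquad L=\ln(4nmN).
\]
\end{definition}

A union of Kronecker products in the sense of~\cite{hdmm} is $r$-local if each product has at most $r$ factors other than Total. For fixed $r$, both $m$ and $N$ are polynomial in the size of that representation.

\begin{example}\label{ex:survey}
A business survey records an industry $t_0\in\{0,\dots,k\}$ and $k$ binary answers $t_1,\dots,t_k$. Query $q_i$ counts the firms with $t_0=i$ and $t_i=1$. This workload is $2$-local and has $k$ queries, on a domain of size $(k+1)2^k$.
\end{example}

Throughout, $\norm{\cdot}$ is the Euclidean norm and $\Pp_U$ is the orthogonal projector onto the complement of a subspace $U$. The letter $C$ denotes absolute constants. For a positive semidefinite matrix $\Sig$, put
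\[
\norm{\vv}_{\Sig}=\sup\{\ip{\vv}{\z}:\z^\top\Sig\z\le1\}.
\]
This equals $(\vv^\top\Sig^+\vv)^{1/2}$ on the range of $\Sig$, and is infinite elsewhere. It can only decrease when $\Sig$ increases. Also, $\norm{\vv}_{\Sig}\le1$ if and only if $\vv\vv^\top\preceq\Sig$.

Running times assume exact real arithmetic and exact sampling from standard one-dimensional distributions.

\section{Privacy background}\label{sec:privacy}

Two datasets are neighbors if one is obtained from the other by adding a record. We treat the Laplace and Gaussian settings together, using an index $p\in\{1,2\}$. We always assume $0<\epsilon\le1$.

\begin{definition}[Privacy~\cite{dmns,bs}]
A mechanism is \emph{$\epsilon$-private of type $1$} if it is $\epsilon$-differentially private: its output laws on neighbors have likelihood ratio at most $e^\epsilon$. It is \emph{$\epsilon$-private of type $2$} if it satisfies $\frac{\epsilon^2}{2}$-zero-concentrated differential privacy: for every $\alpha>1$, the order-$\alpha$ R\'enyi divergence between these laws is at most $\alpha\epsilon^2/2$.
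\end{definition}

Type $2$ privacy implies $(\epsilon^2/2+\epsilon\sqrt{2\ln(1/\delta)},\delta)$-differential privacy for every $\delta\in(0,1)$~\cite{bs}. The total squared error of a mechanism $\mathcal{K}$ on $D$ is $\TSE=\E\norm{\mathcal{K}(D)-\W\x}^2$.

We account for privacy one record at a time, as in~\cite{fz}.

\begin{proposition}[Individual composition]\label{prop:comp}
Suppose a mechanism makes a finite sequence of releases. Suppose that for each pair of neighbors, the conditional laws of the $k$th release given the earlier ones have likelihood ratio in $[e^{-c_k},e^{c_k}]$. Here $c_k$ may depend on the pair and on the earlier releases. If always $\sum_kc_k^p\le\epsilon^p$, then the mechanism is $\epsilon$-private of type $p$.
\end{proposition}

\subsection{The matrix mechanism}

A matrix mechanism factors $\W=\R\A$, adds independent noise to $\A\x$, and multiplies the result by $\R$.

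\begin{definition}[Optimal strategy]
\[
\OPT_p(\W)=\inf\{\norm{\R}_F^2:\ \W=\R\A,\text{ and each column of $\A$ has $\ell_p$ norm at most }1\}.
\]
\end{definition}

This is the value of the strategy selection problem of~\cite{li,hdmm}, with no restriction on the form of $\A$. The best Laplace strategy has error $2\OPT_1(\W)/\epsilon^2$ under type $1$ privacy. The best Gaussian strategy has error $\OPT_2(\W)/\epsilon^2$ under type $2$ privacy. The substitutions $\Sig=\R\R^\top$ and $\R=\Sig^{1/2}$ give
\begin{equation}\label{eq:ellipsoid}
\OPT_2(\W)=\min\{\tr\Sig:\ \norm{\W(t)}_{\Sig}\le1\text{ for all }t\in\dom\}.
\end{equation}

\subsection{Lower bounds on error}

On sufficiently large datasets, no mechanism improves on the best Gaussian strategy by more than a constant factor in the worst case~\cite{enu}. Our upper bounds involve $\log n$, so we record a version with polynomial $n$.

\begin{proposition}\label{prop:lower}
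If $n\ge8m^2/\epsilon$, then every $\epsilon$-private mechanism of type $2$ has $\TSE\ge\OPT_2(\W)/(128\epsilon^2)$ on some dataset of size at most $n$.
\end{proposition}

\section{Block representations for local workloads}\label{sec:blocks}

Fix an arbitrary public record, the \emph{anchor}. For $Y\subseteq[d]$, let $t^Y$ be the record that agrees with $t$ on $Y$ and with the anchor elsewhere.

\begin{definition}[Pieces and atoms]
The \emph{piece} of a record $t$ in block $T$ is
\[
\g_T(t)=\sum_{Y\subseteq T}(-1)^{|T\setminus Y|}\,\W(t^Y)\in\mathbb{R}^m .
\]
It depends only on the attributes in $T$. The \emph{atoms} of block $T$ are the values of $\g_T$, listed once for each element of $\dom(T)$.
\end{definition}

There are $N$ atoms in all, and they are public. Coordinate $q$ of $\g_T(t)$ vanishes unless $T\subseteq S_q$, so each query is touched by at most $2^r$ blocks. M\"obius inversion gives
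\begin{equation}\label{eq:mobius}
\W(t^Y)=\sum_{T\subseteq Y}\g_T(t),\qquad\text{and in particular}\qquad\W(t)=\sum_T\g_T(t).
\end{equation}

Suppose that each block is measured separately, with noise of covariance $\Sig_T$. Record $t$ then spends about $\norm{\g_T(t)}_{\Sig_T}$ of its privacy budget on block $T$. This suggests the following benchmark.

\begin{definition}[Block cost]
For a set $X$ of records,
\[
\BC_p(X)=\inf\Big\{\sum_T\tr\Sig_T:\ \Sig_T\succeq0,\ \ \sum_T\norm{\g_T(t)}_{\Sig_T}^p\le1\text{ for all }t\in X\Big\}.
\]
\end{definition}

\begin{example}
In Example~\ref{ex:survey}, take the all-zero anchor. Each record has at most one nonzero piece, so $\BC_p(\dom)\le k$. If every block were charged for its own worst record, the cost would be $k^{1+2/p}$. It is therefore essential that different records may spend their budgets on different blocks.
\end{example}

A general strategy may mix all the attributes. The next theorem shows that it gains little by doing so.

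\begin{theorem}[Blocks are near-optimal]\label{thm:blocks}
For every $r$-local workload,
\[
\BC_2(\dom)\le72^r\,\OPT_2(\W),\qquad \BC_1(\dom)\le C^rL^{r+4}\,\OPT_1(\W).
\]
\end{theorem}

Both bounds rest on the fact that the pieces of a record can be given pairwise uncorrelated signs while their sum stays in a bounded multiple of the symmetric convex hull of the columns. The Gaussian bound then follows from Parseval's identity. The Laplace bound also needs a projection argument and hypercontractivity.

The theorem gives lower bounds on Laplace strategies as well. McKenna et al.~\cite{hdmm} observed a large gap between their Laplace strategies for marginals and the SVD bound, which is at most $\OPT_2$. As $d$ grows, a polynomial gap is unavoidable.

\begin{corollary}\label{cor:marg}
Fix $r$. Let $\W$ contain all $r$-way marginals on $d\ge2$ binary attributes, and let $k=\binom dr$. Then $\OPT_2(\W)\le2^rk^2$, while $\OPT_1(\W)=\Omega_r(k^3/\log^{r+4}d)$.
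\end{corollary}

\begin{proof}
The strategy $\W/\sqrt k$ gives the first bound. For the second, take the all-zero anchor and the all-one record $t$. If $|T|=r$ then $\norm{\g_T(t)}\ge1$, so $\norm{\g_T(t)}_{\Sig_T}\ge(\tr\Sig_T)^{-1/2}$. By convexity, $\BC_1(\dom)\ge k^3$. Apply Theorem~\ref{thm:blocks} with $n=1$.
\end{proof}

\section{Selecting subspaces from the data}\label{sec:select}

\sys{} never computes the matrices $\Sig_T$. Instead it grows a subspace in each block, using Algorithm~\ref{alg:grow}. The input is a subspace $U$, the $N_T$ atoms of the block, and a private sample $\vv_1,\dots,\vv_b$ of unit vectors. Each sample vector is a multiple of $\Pp_U\va$ for some atom $\va$.

\begin{algorithm}[h]
\caption{\grow$(U;\vv_1,\dots,\vv_b)$, with threshold $\tau=128L$}\label{alg:grow}
\begin{algorithmic}[1]
\Repeat
\For{each atom $\va$ of the block that is not in the current $U$, in a fixed order}
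\State $\ve\gets\Pp_U\va/\norm{\Pp_U\va}$ and $\mathit{score}\gets\sum_i\ip{\vv_i}{\ve}^2$
\State with probability $\min\{1,\exp(\mathit{score}-\tau)\}$, accept $\va$ and set $U\gets U+\mathrm{span}(\va)$
\EndFor
\Until{a whole pass accepts no atom}
\State \Return $U$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Properties of \grow]\label{lem:grow}
Let $U'$ be the output of \grow{} on input $U$.
\begin{enumerate}
\item[(a)] Adding one vector to the sample multiplies the probability of any sequence of decisions by at most $e$.
\item[(b)] The expected number of accepted atoms is at most $2b/\tau+2N_T^2e^{-\tau/2}$.
\item[(c)] For every subspace $V$,
\[
\sum_i\norm{\Pp_{U'}\vv_i}^2\le2\sum_i\dist(\vv_i,V+U)^2+\tau\dim V .
\]
\end{enumerate}
\end{lemma}

The bound in (a) does not grow with the number of accepted atoms, because the accepted directions are orthonormal. It is a one-sided guarantee. Following Ghazi et al.~\cite{ghazi}, we make it two-sided by subsampling.

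\section{Efficient \texttt{MEASURE} and \texttt{RECONSTRUCT}}\label{sec:measure}

A record can move a measurement in only one of a short public list of directions. Gaussian noise then gives a pure guarantee once a rare Laplace jump is added along each of these directions. This is the sparse Laplace smoothing of Zou~\cite{zou}, and we include a proof of the case that we need. Set
\[
\eta=e^{-20L},\qquad\kappa=4+\sqrt{40L}.
\]

\begin{lemma}[Noise]\label{lem:noise}
Let $\mathcal{V}$ be a finite set of unit vectors in a Euclidean space, and let $\Z(\mathcal{V})=\bm{G}+\sum_{\vv\in\mathcal{V}}\xi_{\vv}\vv$. Here $\bm{G}$ is standard Gaussian, each $\xi_{\vv}$ is standard Laplace with probability $\eta$ and zero otherwise, and all are independent. For $\vv\in\mathcal{V}$ and $c\in\mathbb{R}$, the laws of $\Z(\mathcal{V})$ and $\Z(\mathcal{V})+c\vv$ have likelihood ratio in $[e^{-\kappa|c|},e^{\kappa|c|}]$.
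\end{lemma}

Part of the signal will lie outside the selected subspace. We recover it by atomic norm soft thresholding~\cite{btr}. For a finite set $\mathcal{E}$ of unit vectors, define
\[
\norm{\f}_{\mathcal{E}}=\inf\Big\{\sum_{\ve\in\mathcal{E}}|c_{\ve}|:\f=\sum_{\ve\in\mathcal{E}}c_{\ve}\ve\Big\},\qquad
\shrink_{\mathcal{E},\lambda}(\y)=\argmin_{\f}\ \tfrac12\norm{\y-\f}^2+\lambda\norm{\f}_{\mathcal{E}}.
\]
This is a lasso problem with $|\mathcal{E}|$ variables. It can be solved to exponentially small error in polynomial time, and we ignore that error. It is post-processing, so it has no effect on privacy.

\begin{lemma}[Reconstruction]\label{lem:shrink}
For all $\f$ and $\z$,
\[
\norm{\shrink_{\mathcal{E},\lambda}(\f+\z)-\f}^2\le2\lambda\norm{\f}_{\mathcal{E}}+\norm{\z}^2\cdot\mathbb{I}\big[\,|\ip{\z}{\ve}|>\lambda\text{ for some }\ve\in\mathcal{E}\,\big].
\]
\end{lemma}

\section{The \sys{} mechanism}\label{sec:peel}

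Let $H_T$ be the span of the atoms of block $T$, and let $\Delta>0$ be the largest norm of an atom. Write the dataset as $(t_u)_u$. The mechanism keeps a public subspace $U_T\subseteq H_T$ for each block. It also keeps a private flag for each pair $(u,T)$, saying whether the pair has been \emph{retired}. At any moment, the \emph{residual} of the pair is
\[
\h_{u,T}=\begin{cases}\bm{0}&\text{if $(u,T)$ is retired,}\\ \Pp_{U_T}\g_T(t_u)&\text{otherwise.}\end{cases}
\]
At scale $s$, the \emph{weight} of the pair is $w_{u,T}=(\norm{\h_{u,T}}/s)^p$. Record $u$ is \emph{active} if $\sum_Tw_{u,T}>2^{-p}$. These quantities always refer to the current state. The remaining parameters are
\[
J=\lceil\log_2(nmN^2)\rceil,\qquad I=\lceil\log_2(2nN)\rceil,\qquad\epsilon_0=\epsilon\,\big(13(J+1)\big)^{-1/p}.
\]

\begin{algorithm}[h]
\caption{\sys}\label{alg:peel}
\begin{algorithmic}[1]
\State $U_T\gets\{\bm{0}\}$ for all $T$; no pair is retired
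\For{level $j=0,\dots,J$}
\State $s\gets2^{-j}N\Delta$; save $U_T^0\gets U_T$ and $\h^0_{u,T}\gets\h_{u,T}$
\If{$j=J$}
\State $U_T\gets H_T$ for all $T$
\Else
\For{step $i=0,\dots,I$} \Comment{\texttt{SELECT}}
\State $\beta\gets2^i/n$; \ $\mathcal{A}\gets$ the set of active records
\State retire every pair $(u,T)$ with $u\in\mathcal{A}$ and $\beta w_{u,T}>\epsilon_0\norm{\h_{u,T}}/s$ \label{line:retire}
\For{each block $T$}
\State sample each $u\in\mathcal{A}$ independently with probability $\beta w_{u,T}$
\State $U_T\gets\grow(U_T;\text{ the vectors }\h_{u,T}/\norm{\h_{u,T}}\text{ of the sampled records})$
\EndFor
\EndFor
\EndIf
\For{each block $T$}
\State $\bm{\Pi}_T\gets\Pp_{U^0_T}-\Pp_{U_T}$; \ $\sigma\gets\kappa s/\epsilon_0$
\State $\mathcal{V}_T\gets$ the nonzero vectors $\bm{\Pi}_T\va$ and $\Pp_{U_T^0}\va$, normalized, over atoms $\va$ of $T$
\State $\mathcal{E}_T\gets$ the nonzero vectors $\Pp_{U_T}\va$, normalized, over atoms $\va$ of $T$
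\State $\y\gets\sum_u(\h^0_{u,T}-\h_{u,T})+\sigma\Z(\mathcal{V}_T)$, with the noise drawn in $H_T$ \Comment{\texttt{MEASURE}}
\State $\hat\y_{j,T}\gets\bm{\Pi}_T\y+\shrink_{\mathcal{E}_T,\kappa\sigma}(\Pp_{U_T}\y)$ \Comment{\texttt{RECONSTRUCT}}
\EndFor
\EndFor
\State \Return $\sum_{j,T}\hat\y_{j,T}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:peel} gives the mechanism. At the start of a level, the residual norms of each record have $\ell_p$ norm at most $s$. The level reduces this to $s/2$ and measures the part that it removed. Line~\ref{line:retire} retires a pair when sampling it would cost more privacy than measuring it.

\begin{theorem}[Privacy]\label{thm:privacy}
\sys{} is $\epsilon$-private of type $p$.
\end{theorem}

Accuracy depends on one estimate. Although the sampling rate $\beta$ doubles at every step, the active set shrinks fast enough to keep the samples small.

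\begin{lemma}[Progress]\label{lem:progress}
Suppose $|D|\le n$, and let $(\Sig_T)$ be feasible for $\BC_p(D)$. Consider a level $j<J$ with scale $s$. Let $k_j$ be the total number of eigenvalues of the matrices $\Sig_T$ that exceed $(s/128)^2$. Then at every step of this level,
\[
\E\big[\beta|\mathcal{A}|\big]\le33\,\tau k_j .
\]
\end{lemma}

The lemma controls both the number of selected directions and the total norm of the retired residuals. As a result, the error of level $j$ is $s^2k_j/\epsilon^2$ up to logarithmic factors. The quantities $s^2k_j$ sum over the levels to $O(\sum_T\tr\Sig_T)$.

\begin{theorem}[Error on each dataset]\label{thm:error}
On every dataset $D$ with $|D|\le n$, \sys{} has
\[
\TSE\le C\,2^rL^{4+2/p}\,\frac{\BC_p(D)+\Delta^2e^{-L}}{\epsilon^2}.
\]
\end{theorem}

Combining the two parts gives our main result.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\W$ be an $r$-local workload. \sys{} runs in time polynomial in $n,m,N$ and $d$, and is $\epsilon$-private of type $p$. On every dataset with at most $n$ records,
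\[
\TSE\le C^rL^{r+10}\,\frac{\OPT_1(\W)}{\epsilon^2}\quad\text{if }p=1,
\qquad
\TSE\le C^rL^{5}\,\frac{\OPT_2(\W)}{\epsilon^2}\quad\text{if }p=2.
\]
If $p=2$ and $n\ge8m^2/\epsilon$, its worst-case error is within a factor $C^rL^5$ of that of every $\epsilon$-private mechanism of type $2$, efficient or not.
\end{theorem}

\begin{proof}
There are $O(NL^2)$ calls to \grow, each making at most $2N^2$ tests, and $O(NL)$ calls to \shrink. This gives the running time. Privacy is Theorem~\ref{thm:privacy}. Clearly $\BC_p(D)\le\BC_p(\dom)$. Also $\Delta^2\le\BC_p(\dom)$, because $\norm{\va}_{\Sig_T}\le1$ implies $\norm{\va}^2\le\tr\Sig_T$. Now apply Theorems~\ref{thm:blocks} and~\ref{thm:error}. The last claim follows from Proposition~\ref{prop:lower}.
\end{proof}

The proofs of Theorems~\ref{thm:privacy} and~\ref{thm:error} use only three facts about the pieces: they sum to $\W(t)$, they come from public lists, and at most $2^r$ blocks touch each query. For an explicit workload we may therefore use a single block whose atoms are the columns. By~\eqref{eq:ellipsoid}, $\BC_1(D)$ is then the optimal Gaussian cost of the columns that occur in $D$.

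\begin{corollary}[Adapting to the support]\label{cor:support}
Let $\W$ be any $m\times N$ matrix with columns of norm at most $\Delta$. Let $\W_D$ consist of the columns of the records that occur in $D$. There is a polynomial-time $\epsilon$-differentially private mechanism that, on every $D$ with $|D|\le n$, has
\[
\TSE\le CL^6\big(\OPT_2(\W_D)+\Delta^2e^{-L}\big)/\epsilon^2 .
\]
\end{corollary}

\section{Hardness of data-independent strategy selection}\label{sec:hard}

A mechanism is \emph{data-independent} if it outputs $\W\x+\Z$, where the law of $\Z$ depends only on $\W$. This covers every matrix mechanism, however its strategy is represented. A \emph{cell query} has the form $\mathbb{I}[t_i=a\text{ and }t_{i'}=a']$.

\begin{theorem}[Hardness]\label{thm:hard}
Fix $\gamma\in(0,1)$, and let $\alpha(m)=2^{\log^{1-\gamma}m}$. The following hold for workloads of $m$ cell queries with $N\le m^{O(1)}$.
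\begin{enumerate}
\item[(a)] For $p\in\{1,2\}$, no polynomial-time algorithm approximates $\OPT_p(\W)$ within a factor $\alpha(m)$, unless NP has quasi-polynomial time algorithms.
\item[(b)] No polynomial-time, data-independent, $(1,\frac1{100})$-differentially private mechanism has $\TSE\le\alpha(m)\OPT_2(\W)$ on all such workloads, unless NP has randomized quasi-polynomial time algorithms.
\end{enumerate}
\end{theorem}

With $p=2$ and $\epsilon=1/4$, \sys{} meets the privacy requirement in (b) and has error $O(L^5)\OPT_2(\W)$. It thus attains, up to polylogarithmic factors, an error level that cannot be estimated efficiently. There is no conflict here: to learn $\OPT_2(\W)$ by running \sys, one would first have to find records on which the workload is difficult.

\section{Related work}\label{sec:related}

\paragraph{Scalable matrix mechanisms.}
The closest work is the line that begins with HDMM~\cite{hdmm}. ResidualPlanner~\cite{rp} and weighted Fourier factorizations~\cite{wff} give exactly optimal Gaussian strategies for their workload classes, where they are preferable to \sys. QuerySmasher~\cite{qs} splits local queries into subqueries indexed by sets of attributes, and our pieces are an anchored version of that decomposition. It optimizes each subworkload separately and gives each a fixed share of the budget. All of these mechanisms are data-independent, so Theorem~\ref{thm:hard} applies to them. Lower bounds for Laplace strategies on prefix sums appear in~\cite{ak,bh}.

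\paragraph{Near-optimal mechanisms for general workloads.}
Geometric methods give near-optimal mechanisms for every workload~\cite{ht,bdkt,ntz,enu}, in time polynomial in the domain size. Our reconstruction step is a penalized relative of the projection mechanism of~\cite{ntz}. Dwork, Nikolov and Talwar~\cite{dnt} use convex relaxations to make projection efficient for marginals. Their error bounds grow polynomially with the number of records.

\paragraph{Data-dependent mechanisms.}
Charging a record only for the selections that it causes goes back to Gupta et al.~\cite{glmrt}. The one-sided threshold test in \grow, and its conversion by subsampling, are due to Ghazi et al.~\cite{ghazi}. We apply them to greedy column selection (see~\cite{abf}), with sampling rates that depend on the record and the block. Adapting the shape of the noise to the data has been studied for mean estimation~\cite{plan,dagan}. Gaucher et al.~\cite{gaucher} show that for Gaussian data with unknown covariance, a polynomial dependence on the dimension can be unavoidable. Our setting differs in that the pieces come from a finite public list.

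\section{Discussion and conclusions}

For workloads of bounded locality, the accuracy of the best matrix mechanism can be reached in polynomial time, up to polylogarithmic factors. Under a standard complexity assumption, no better optimizer for data-independent strategies can do the same in the Gaussian setting.

The result is theoretical. Its constants and logarithmic factors are large, its answers are biased, and we have not evaluated it experimentally. Under pure privacy it competes with all Laplace strategies, but not with all mechanisms. It also leaves open the case of unions of Kronecker products in which a single query may involve many attributes.

\appendix
\section{Missing proofs}

\subsection{Privacy background}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
The likelihood ratio of the transcript is the product of the conditional ratios $\ell_k$. This settles $p=1$. For $p=2$, take expectations under the law in the denominator. By~\cite[Proposition 3.3]{bs}, a ratio in $[e^{-c_k},e^{c_k}]$ satisfies $\E[\ell_k^\alpha\mid\text{past}]\le e^{\alpha(\alpha-1)c_k^2/2}$. So the partial products of $\ell_k^\alpha e^{-\alpha(\alpha-1)c_k^2/2}$ form a supermartingale. Hence $\E\prod_k\ell_k^\alpha\le e^{\alpha(\alpha-1)\epsilon^2/2}$.
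\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use the reduction to data-independent noise from~\cite{bdkt,enu}. The sets $\{\Sig\succeq\W(t)\W(t)^\top:\tr\Sig<\OPT_2(\W)\}$ are convex and lie in a space of dimension at most $m^2$. By~\eqref{eq:ellipsoid}, their intersection is empty. Helly's theorem gives a set $X$ of at most $m^2+1$ records whose columns already have optimal cost $\OPT_2(\W)$.

Let $k=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Form $D$ by giving each record of $X$ an independent uniform multiplicity in $\{0,k,2k,3k\}$. Let $\Z=\mathcal{K}(D)-\W\x$, and let $\Sig$ be its covariance, which we may assume is finite.

Fix $t\in X$, and add $k$ copies of $t$ to $D$. This changes the law of $D$ by $1/4$ in total variation. For fixed $D$, it changes the law of the output by at most $k\epsilon/2\le1/2$, by group privacy~\cite{bs} and Pinsker's inequality. Hence $\Z$ and $\Z+k\W(t)$ are within $3/4$ in total variation.

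For any $\z$ with $\ip{\W(t)}{\z}\ne0$, Chebyshev's inequality shows that this distance is at least $1-8\z^\top\Sig\z/\ip{k\W(t)}{\z}^2$. Therefore $\W(t)\W(t)^\top\preceq32\Sig/k^2$ for all $t\in X$. It follows that $\OPT_2(\W)\le32\tr\Sig/k^2\le128\epsilon^2\,\E\norm{\Z}^2$. All datasets used have at most $4k(m^2+1)\le n$ records.
\end{proof}

\subsection{Block representations}

For $\z\in\mathbb{R}^d$, let $\chi_T(\z)=\prod_{i\in T}z_i$ and $\bm{F}_t(\z)=\sum_T\chi_T(\z)\g_T(t)$. Let $K$ be the convex hull of the vectors $\pm\W(t)$, $t\in\dom$.

\begin{lemma}\label{lem:signs}
For every record $t$ and every $\z\in[-1,1]^d$, we have $\bm{F}_t(\z)\in6^rK$.
\end{lemma}

\begin{proof}
By~\eqref{eq:mobius}, $\bm{F}_t$ maps $\{0,1\}^d$ to columns of $\W$. It is multilinear, so it maps $[0,1]^d$ into $K$. Let $\phi$ be a linear functional with $|\phi|\le1$ on $K$, and let $\bm{c}=(\frac12,\dots,\frac12)$. The polynomial $\theta\mapsto\phi(\bm{F}_t(\bm{c}+\theta(\z-\bm{c})/3))$ has degree at most $r$ and is bounded by $1$ on $[-1,1]$. By the extremal property of Chebyshev polynomials, its absolute value at $\theta=3$ is at most $(3+2\sqrt2)^r\le6^r$. The claim follows by separation.
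\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}, $p=2$]
Let $\Sig$ be optimal in~\eqref{eq:ellipsoid}. By Lemma~\ref{lem:signs}, $\norm{\bm{F}_t(\z)}_{\Sig}\le6^r$ on $\{\pm1\}^d$. In particular, the Fourier coefficients $\g_T(t)$ lie in the range of $\Sig$. Parseval's identity gives $\sum_T\norm{\g_T(t)}_{\Sig}^2\le36^r$.

Let $\bm{D}_T$ be the coordinate projector onto the queries with $T\subseteq S_q$. Since $\bm{D}_T\g_T(t)=\g_T(t)$, the definition of the norm gives $\norm{\g_T(t)}_{\bm{D}_T\Sig\bm{D}_T}\le\norm{\g_T(t)}_{\Sig}$. So the matrices $36^r\bm{D}_T\Sig\bm{D}_T$ are feasible. Their traces sum to at most $72^r\tr\Sig$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}, $p=1$]
Let $\W=\R\A$, where the columns of $\A$ have $\ell_1$ norm at most $1$. Put $\Sig=\R\R^\top$. Then
\begin{equation}\label{eq:dual}
\ip{\vv}{\y}\le\norm{\R^\top\y}_\infty\qquad\text{for all }\vv\in K\text{ and }\y\in\mathbb{R}^m.
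\end{equation}

\emph{Separating the blocks.} There are at most $2^rm$ pairs $(q,T)$ with $T\subseteq S_q$. For each of them, a uniformly random $Y\subseteq[d]$ has $S_q\cap Y=T$ with probability at least $2^{-r}$. By a union bound, some family $\mathcal{Y}$ of at most $2^r\ln(2^rm)+1\le C^rL$ sets contains such a $Y$ for every pair. Assign each pair to one such $Y$. Let $\bm{D}_{T,Y}$ be the coordinate projector onto the queries $q$ for which $(q,T)$ is assigned to $Y$. Define
\[
\Sig_T=\sum_{Y\in\mathcal{Y}}\bm{D}_{T,Y}\Sig\bm{D}_{T,Y},\qquad\text{so that}\qquad\sum_T\tr\Sig_T\le2^r\norm{\R}_F^2 .
\]
Fix a record $t$, and write $\g_T=\g_T(t)$. Since $\g_T=\sum_Y\bm{D}_{T,Y}\g_T$, the triangle inequality and monotonicity give
\begin{equation}\label{eq:split}
\norm{\g_T}_{\Sig_T}\le\sum_{Y\in\mathcal{Y}}c_{T,Y},\qquad c_{T,Y}=\sup\{\ip{\g_T}{\y}:\ \y=\bm{D}_{T,Y}\y,\ \norm{\R^\top\y}\le1\}.
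\end{equation}
Note that $c_{T,Y}=0$ unless $T\subseteq Y$.

\emph{Few blocks are expensive.} Fix $Y$. Let $\mathcal{T}$ be a family of $k\ge1$ blocks of the same size, each with $c_{T,Y}>c>0$. We claim that
\begin{equation}\label{eq:weak}
c\le8\cdot6^rL^{r/2}/k .
\end{equation}
For $T\in\mathcal{T}$, choose $\y_T$ feasible in~\eqref{eq:split} with $\ip{\g_T}{\y_T}=c$. For distinct $T,T'\in\mathcal{T}$ we have $\ip{\g_T}{\y_{T'}}=0$. Indeed, a query in both supports would satisfy $T\subseteq S_q\cap Y=T'$.

Let $\bm{M}$ be the matrix with columns $\R^\top\y_T$, $T\in\mathcal{T}$. Then $\norm{\bm{M}}_F^2\le k$, so fewer than $k/2$ rows have squared norm above $2$. Let $\bm{Q}$ be the orthogonal projector of $\mathbb{R}^{\mathcal{T}}$ onto the complement of the span of these rows. Then $\tr\bm{Q}\ge k/2$. The rows of $\bm{M}\bm{Q}$ have squared norms $\nu_l\le2$, with $\sum_l\nu_l\le k$.

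Let $\z$ have independent uniform signs on $Y$ and zeros elsewhere. The entries of $\bm{\chi}=(\chi_T(\z))_{T\in\mathcal{T}}$ are orthonormal random variables. Put $\y(\z)=\sum_{T\in\mathcal{T}}(\bm{Q}\bm{\chi})_T\,\y_T$. By Lemma~\ref{lem:signs} and~\eqref{eq:dual},
\[
\frac{ck}{2}\le c\tr\bm{Q}=\E\ip{\bm{F}_t(\z)}{\y(\z)}\le6^r\,\E\norm{\bm{M}\bm{Q}\bm{\chi}}_\infty .
\]
Entry $l$ of $\bm{M}\bm{Q}\bm{\chi}$ is a polynomial of degree at most $r$ in independent signs, with second moment $\nu_l$. For $b\ge2$, hypercontractivity bounds its $L_b$ norm by $(b-1)^{r/2}\sqrt{\nu_l}$~\cite[Theorem 9.21]{od}. Take $b=2+\ln k$, so that $b-1\le L$. Then
\[
\E\norm{\bm{M}\bm{Q}\bm{\chi}}_\infty\le L^{r/2}\Big(\sum_l\nu_l^{b/2}\Big)^{1/b}\le L^{r/2}\sqrt2\,k^{1/b}\le4L^{r/2}.
\]
This proves~\eqref{eq:weak}.

\emph{Summing.} For a fixed $Y$ and a fixed block size, \eqref{eq:weak} bounds the $k$th largest $c_{T,Y}$. These values therefore sum to at most $8\cdot6^rL^{r/2}(1+\ln N)\le8\cdot6^rL^{r/2+1}$. Summing over the $r+1$ sizes and over $\mathcal{Y}$ gives $\sum_T\norm{\g_T}_{\Sig_T}\le C^rL^{r/2+2}$ for every record. Multiplying each $\Sig_T$ by the square of this bound makes the family feasible, and proves the theorem.
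\end{proof}

\subsection{The subroutines}

\begin{proof}[Proof of Lemma~\ref{lem:grow}]
(a) Fix a sequence of decisions. It determines all the tested directions $\ve$. Adding $\vv$ raises the score of $\ve$ by $\ip{\vv}{\ve}^2$. No rejection becomes more likely, and each acceptance becomes more likely by a factor of at most $\exp(\ip{\vv}{\ve}^2)$. The accepted directions are orthonormal, so these factors multiply to at most $e$.

(b) By orthonormality, the scores of the accepted directions sum to at most $b$. So at most $2b/\tau$ of them are at least $\tau/2$. Every pass but the last increases the dimension, so there are at most $N_T(N_T+1)\le2N_T^2$ tests. A test with score below $\tau/2$ accepts with probability at most $e^{-\tau/2}$.

(c) Let $\y_i=\Pp_{U'}\vv_i$ and $\bm{S}=\sum_i\y_i\y_i^\top$. Each nonzero $\y_i$ is parallel to a direction $\ve$ rejected in the last pass. The score of that direction is $\ve^\top\bm{S}\ve$, and it must be below $\tau$. Hence
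\[
\norm{\bm{S}}_F^2=\sum_i\y_i^\top\bm{S}\y_i\le\tau\tr\bm{S}.
\]
Let $V'=\Pp_{U'}V$, with orthogonal projector $\bm{P}$. Since $U\subseteq U'$, we have $\dist(\y_i,V')\le\dist(\vv_i,V+U)$. By Cauchy--Schwarz,
\[
\tr(\bm{P}\bm{S})\le\sqrt{\dim V}\,\norm{\bm{S}}_F\le\tfrac12\tau\dim V+\tfrac12\tr\bm{S}.
\]
Substitute both bounds into $\tr\bm{S}=\sum_i\dist(\y_i,V')^2+\tr(\bm{P}\bm{S})$ and rearrange.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
The noise is $(\ip{\bm{G}}{\vv}+\xi_{\vv})\vv$ plus an independent vector. So it suffices to show that the density $f$ of $\ip{\bm{G}}{\vv}+\xi_{\vv}$ satisfies $|f'|\le\kappa f$.

Write $f=(1-\eta)\varphi+\eta\psi$, where $\varphi$ is the standard normal density and $\psi$ is its convolution with the standard Laplace density. Then $|\psi'|\le\psi$, and $\psi(0)\ge1/(2e)$ by Jensen's inequality. Hence $\psi(x)\ge e^{-|x|}/(2e)$. For $|x|>\kappa$, using $e|x|\le e^{|x|}$,
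\[
\frac{|\varphi'(x)|}{\psi(x)}\le e^{2|x|-x^2/2}\le e^{-(|x|-4)^2/2}\le\eta .
\]
For $|x|\le\kappa$ we have $|\varphi'(x)|\le\kappa\varphi(x)$. Thus $|f'|\le(1-\eta)\kappa\varphi+2\eta\psi\le\kappa f$ everywhere.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
We may assume $\norm{\f}_{\mathcal{E}}<\infty$. Let $\hat\f$ be the minimizer. Its optimality condition gives $\ip{\f+\z-\hat\f}{\f-\hat\f}\le\lambda(\norm{\f}_{\mathcal{E}}-\norm{\hat\f}_{\mathcal{E}})$. That is,
\[
\norm{\hat\f-\f}^2\le\lambda\norm{\f}_{\mathcal{E}}-\lambda\norm{\hat\f}_{\mathcal{E}}+\ip{\z}{\hat\f-\f}.
\]
If $|\ip{\z}{\ve}|\le\lambda$ for all $\ve\in\mathcal{E}$, bound the last term by $\lambda(\norm{\hat\f}_{\mathcal{E}}+\norm{\f}_{\mathcal{E}})$. Otherwise bound it by $\frac12\norm{\z}^2+\frac12\norm{\hat\f-\f}^2$.
\end{proof}

\subsection{Analysis of \sys}

Residual norms never increase, so within a level the active set only shrinks. Let $w^0_{u,T}$ denote the weight at the start of the level.

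\begin{lemma}\label{lem:invariant}
At every level, $\sum_Tw^0_{u,T}\le1$ for every record $u$, whatever decisions \grow{} makes. All sampling probabilities are at most $\epsilon_0\le1/2$.
\end{lemma}

\begin{proof}
The first claim holds at level $0$ because $s=N\Delta$. Since $s$ halves between levels, it suffices to show that no record is active after step $I$. At that step $\beta\ge2N$. If $p=1$, line~\ref{line:retire} retires every nonzero residual of every active record. If $p=2$, each pair of an active record that survives has $w_{u,T}\le\epsilon_0^2/\beta^2\le1/(4N^2)$, so the weights of that record sum to at most $1/4$.

For the second claim, line~\ref{line:retire} ensures that $\beta w_{u,T}\le\epsilon_0w_{u,T}^{1/p}\le\epsilon_0$ for $u\in\mathcal{A}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Regard the decision sequence of each call to \grow, and each measurement $\y$, as a release. The samples are not released. The output is a function of the releases. The flags, residuals and activity of a record are determined by that record and the earlier releases. They do not depend on whether the record was sampled.

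Let $D'$ be $D$ with one more record $u$, and condition on the earlier releases. All other records then have the same state under $D$ and $D'$. We bound the cost of one level in one block $T$. Write $w^0=w^0_{u,T}$, which we may assume is positive.

\emph{Selection.} Let $\pi_i$ be the probability that $u$ is sampled in block $T$ at step $i$. Let $P$ be the law of the release under $D$, averaged over the sample. Its law under $D'$ is $(1-\pi_i)P+\pi_iP^+$, where $0\le P^+\le eP$ by Lemma~\ref{lem:grow}(a). The likelihood ratio therefore lies in
\[
[\,1-\pi_i,\ 1+(e-1)\pi_i\,]\subseteq[e^{-2\pi_i},e^{2\pi_i}].
\]
Let $\beta_i=2^i/n$. If $\pi_i>0$, then $\pi_i=\beta_iw\le\epsilon_0w^{1/p}$, where $w\le w^0$ is the current weight.

For $p=1$ this forces $\beta_i\le\epsilon_0$, so $\sum_i\pi_i\le2\epsilon_0w^0$. For $p=2$ it forces $w\le\epsilon_0^2/\beta_i^2$, so
\[
\pi_i\le\min\{\beta_iw^0,\ \epsilon_0^2/\beta_i\}=\epsilon_0\sqrt{w^0}\,\min\{\theta_i,1/\theta_i\},\qquad\theta_i=\beta_i\sqrt{w^0}/\epsilon_0 .
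\]
The numbers $\theta_i$ double at each step, so $\sum_i\pi_i^2\le\frac83\epsilon_0^2w^0$. In both cases $\sum_i(2\pi_i)^p\le12\epsilon_0^pw^0$.

\emph{Measurement.} The contribution $\h^0_{u,T}-\h_{u,T}$ is $\bm{0}$, $\bm{\Pi}_T\g_T(t_u)$ or $\Pp_{U_T^0}\g_T(t_u)$. It has norm at most $\norm{\h^0_{u,T}}$, and if nonzero it is a multiple of a vector in $\mathcal{V}_T$. By Lemma~\ref{lem:noise}, the log-likelihood ratio is at most $\kappa\norm{\h^0_{u,T}}/\sigma=\epsilon_0(w^0)^{1/p}$ in absolute value.

The $p$th powers of these costs total at most $13\epsilon_0^pw^0$. By Lemma~\ref{lem:invariant}, summing over blocks and levels gives at most $13(J+1)\epsilon_0^p=\epsilon^p$. Proposition~\ref{prop:comp} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Let $V_T$ be spanned by the eigenvectors of $\Sig_T$ with eigenvalue above $(s/128)^2$. Then $\sum_T\dim V_T=k_j$ and $\dist(\vv,V_T)\le(s/128)\norm{\vv}_{\Sig_T}$. Feasibility gives, for every record $u$,
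\begin{equation}\label{eq:width}
\sum_T\big(\dist(\g_T(t_u),V_T)/s\big)^p\le128^{-p}.
\end{equation}
If $k_j=0$, then~\eqref{eq:width} shows that no record is active. So assume $k_j\ge1$.

Condition on the state at the start of a step, and let $w_{u,T}$ be the weights after line~\ref{line:retire}. Sums over $(u,T)$ below range over the pairs with $u\in\mathcal{A}$ and $w_{u,T}>0$. Let $\vv_{u,T}=\h_{u,T}/\norm{\h_{u,T}}$, and let $\zeta_{u,T}$ indicate that the pair is sampled. These indicators are independent, with means $\beta w_{u,T}$.

For a subset $\omega$ of the $N$ atoms, let $U_T(\omega)$ be spanned by $U_T$ and the atoms of $\omega$ in block $T$. Define
\[
\psi_{u,T}(\omega)=\norm{\Pp_{U_T(\omega)}\vv_{u,T}}^2,\qquad
X(\omega)=\sum_{u,T}\zeta_{u,T}\psi_{u,T}(\omega),\qquad
\mu(\omega)=\beta\sum_{u,T}w_{u,T}\psi_{u,T}(\omega).
\]
Let $\hat\omega$ be the random set of atoms accepted in this step.

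\emph{The sample is well covered.} The distance from $\vv_{u,T}$ to $V_T+U_T$ is at most $1$, and at most $\dist(\g_T(t_u),V_T)/\norm{\h_{u,T}}$. Since $p\le2$,
\[
w_{u,T}\dist(\vv_{u,T},V_T+U_T)^2\le\big(\dist(\g_T(t_u),V_T)/s\big)^p .
\]
Lemma~\ref{lem:grow}(c) and~\eqref{eq:width} now give
\begin{equation}\label{eq:X}
\E X(\hat\omega)\le\beta|\mathcal{A}|/64+\tau k_j .
\end{equation}
The expected total sample size is at most $\beta|\mathcal{A}|$, by Lemma~\ref{lem:invariant}. So Lemma~\ref{lem:grow}(b) gives
\begin{equation}\label{eq:count}
\E|\hat\omega|\le2\beta|\mathcal{A}|/\tau+2N^2e^{-64L},\qquad\text{and hence}\qquad L\,\E|\hat\omega|\le\beta|\mathcal{A}|/64+1 .
\end{equation}

\emph{From the sample to all active records.} For $\psi\in[0,1]$ we have $1-e^{-\psi}\ge\psi/2$. Thus $\E\exp(\mu(\omega)/2-X(\omega))\le1$ for each fixed $\omega$. It follows that
\[
\E\exp\big(\mu(\hat\omega)/2-X(\hat\omega)-|\hat\omega|\ln N\big)\le\sum_\omega N^{-|\omega|}=(1+1/N)^N\le e .
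\]
By Jensen's inequality, \eqref{eq:X} and~\eqref{eq:count},
\begin{equation}\label{eq:mu}
\E\mu(\hat\omega)\le2\big(\beta|\mathcal{A}|/32+\tau k_j+2\big).
\end{equation}

\emph{The recursion.} Let $\mathcal{A}'\subseteq\mathcal{A}$ be the active set after the step. The new weight of a pair is $w_{u,T}\psi_{u,T}(\hat\omega)^{p/2}$. For $u\in\mathcal{A}'$, concavity and $\sum_Tw_{u,T}\le1$ give
\[
2^{-p}<\sum_Tw_{u,T}\psi_{u,T}(\hat\omega)^{p/2}\le\Big(\sum_Tw_{u,T}\psi_{u,T}(\hat\omega)\Big)^{p/2}.
\]
Hence $\mu(\hat\omega)\ge\beta|\mathcal{A}'|/4$. The next sampling rate is $2\beta$. Write $b_i$ for the unconditional expectation of $\beta|\mathcal{A}|$ at step $i$. Then~\eqref{eq:mu} yields
\[
b_{i+1}\le b_i/2+16\tau k_j+32 .
\]
Since $b_0\le|D|/n\le1$, induction gives $b_i\le32\tau k_j+64\le33\tau k_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Fix a family $(\Sig_T)$ feasible for $\BC_p(D)$. Let $s_j=2^{-j}N\Delta$, and define $k_j$ as in Lemma~\ref{lem:progress}. Let $\bar\y_{j,T}=\sum_u(\h^0_{u,T}-\h_{u,T})$ be the signal measured at level $j$, and put
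\[
E_j=\E\sum_T\norm{\hat\y_{j,T}-\bar\y_{j,T}}^2 .
\]
All residuals vanish after level $J$, so the signals telescope: $\sum_{j,T}\bar\y_{j,T}=\W\x$. Both $\hat\y_{j,T}$ and $\bar\y_{j,T}$ lie in $H_T$, and at most $2^r$ blocks touch each query. By Cauchy--Schwarz,
\begin{equation}\label{eq:total}
\TSE\le2^r(J+1)\sum_jE_j .
\end{equation}

\emph{The signal at one level.} The signal is orthogonal to $U^0_T$. It therefore splits orthogonally as $\bm{\Pi}_T\bar\y_{j,T}+\f_T$, where $\f_T$ is the sum of $\Pp_{U_T}\g_T(t_u)$ over the pairs $(u,T)$ retired during this level. So $\norm{\f_T}_{\mathcal{E}_T}$ is at most the sum of the residual norms of these pairs just before they were retired.

A pair retired in line~\ref{line:retire} has $\norm{\h_{u,T}}<s_j\beta w_{u,T}/\epsilon_0$. One step thus retires total norm at most $s_j\beta|\mathcal{A}|/\epsilon_0$. For $j<J$, Lemma~\ref{lem:progress} and~\eqref{eq:count} give
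\begin{equation}\label{eq:sizes}
\E\sum_T\norm{\f_T}_{\mathcal{E}_T}\le\frac{33(I+1)\tau k_js_j}{\epsilon_0},\qquad
\E\sum_T\tr\bm{\Pi}_T\le(I+1)\big(66k_j+2N^2e^{-64L}\big).
\end{equation}
For $j=J$, every $\f_T$ is zero and $\sum_T\tr\bm{\Pi}_T\le N$.

\emph{The noise at one level.} Condition on the selection, and let $\Z_T=\Z(\mathcal{V}_T)$. There are at most $2N$ jump variables in all, each centered with variance $2\eta$. Hence
\[
\E\sum_T\norm{\bm{\Pi}_T\Z_T}^2\le\sum_T\tr\bm{\Pi}_T+4N\eta .
\]
Call the noise \emph{good} if all jumps are zero and the Gaussian part of each $\Z_T$ has inner product at most $\kappa$ in absolute value with every $\ve\in\mathcal{E}_T$. This fails with probability at most $2N\eta+2Ne^{-\kappa^2/2}\le4N\eta$. By Minkowski's inequality, $(\sum_T\norm{\Z_T}^2)^{1/2}$ has $L_4$ norm $O(N)$. So Cauchy--Schwarz gives
\[
\E\Big[\sum_T\norm{\Z_T}^2\cdot\mathbb{I}[\text{not good}]\Big]=O(N^{5/2}e^{-10L}).
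\]
Apply Lemma~\ref{lem:shrink} with $\lambda=\kappa\sigma$ and $\z=\sigma\Pp_{U_T}\Z_T$. Its indicator vanishes when the noise is good, so
\[
E_j\le\sigma^2\,\E\sum_T\tr\bm{\Pi}_T+2\kappa\sigma\,\E\sum_T\norm{\f_T}_{\mathcal{E}_T}+O(\sigma^2N^{5/2}e^{-10L}).
\]

\emph{Summing the levels.} Recall that $\sigma=\kappa s_j/\epsilon_0$, and that $\kappa^2$, $\tau$, $I+1$ and $J+1$ are all $O(L)$. Also $N\le e^L$, $s_j\le N\Delta$ and $s_J\le\Delta/(nmN)$. With~\eqref{eq:sizes}, we obtain for every $j\le J$
\[
E_j\le C\big(L^3s_j^2k_j+L\Delta^2e^{-L}\big)/\epsilon_0^2 .
\]
An eigenvalue $\nu$ is counted in $k_j$ only if $s_j^2<128^2\nu$. The numbers $s_j^2$ decrease by a factor of $4$ at each level, so
\[
\sum_js_j^2k_j\le\tfrac43\cdot128^2\sum_T\tr\Sig_T .
\]
Substitute into~\eqref{eq:total}, use $\epsilon_0^{-2}=O(L^{2/p}\epsilon^{-2})$, and take the infimum over $(\Sig_T)$.
\end{proof}

\subsection{Hardness}

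\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For some constant $c_0>0$, it is NP-hard to distinguish $3$-colorable graphs (YES instances) from graphs in which every $3$-coloring leaves at least a $c_0$ fraction of the edges monochromatic (NO instances)~\cite{petrank}. Let $E$ be the edge set, and assume that no vertex is isolated.

In the associated game, the verifier sends a random edge to one prover and a random endpoint of that edge to the other. The first returns one of the six proper colorings of the edge, and the second returns a color. They win if their answers agree at the endpoint. On a NO instance the value of the game is at most $1-c_0/2$. By the parallel repetition theorem~\cite{raz}, its $\ell$-fold repetition then has value at most $\theta=2^{-c_1\ell}$, for a constant $c_1>0$.

\emph{The workload.} Create an attribute for each $\ell$-tuple of edges and for each $\ell$-tuple of vertices. Its values are the possible answers to that question, together with a blank. The anchor is the all-blank record. A \emph{test} is one of the $k=(2|E|)^\ell$ equally likely pairs of questions. For each test, include a cell query for each of its $6^\ell$ winning pairs of answers. Then $m=6^\ell k$ and $N\le m^{O(1)}$.

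Take $\ell=\lceil\log^{2/\gamma}|E|\rceil$. The workload has quasi-polynomial size, and $\ell=\Omega((\log m)^{2/(2+\gamma)})$. Since $2/(2+\gamma)>1-\gamma$, the quantity $1/\theta$ eventually exceeds every fixed power of $\alpha(m)\log m$.

On a NO instance, each record satisfies at most $\theta k$ queries. Using a multiple of $\W$ as the strategy gives
\begin{equation}\label{eq:no}
\OPT_p(\W)\le m(\theta k)^{2/p}.
\end{equation}

On a YES instance we randomize the witness, in the spirit of~\cite{fk}. Fix a proper coloring, and permute its three colors uniformly and independently in each of the $\ell$ coordinates. This gives a random record $t$. In each test $T$, it satisfies exactly one query $q(T,t)$, which is uniform among the $6^\ell$ queries of that test. Its piece $\g_T(t)$ is the standard basis vector of this query.

\emph{Part (a).} Consider a YES instance, and let $(\Sig_T)$ be feasible for $\BC_p(\dom)$. For a query $q$ of test $T$, let $\nu_q$ be the $q$th diagonal entry of $\Sig_T$. Then $\norm{\g_T(t)}_{\Sig_T}\ge\nu_{q(T,t)}^{-1/2}$. Averaging the constraint over $t$ gives $6^{-\ell}\sum_q\nu_q^{-p/2}\le1$. By convexity, $\sum_q\nu_q\ge mk^{2/p}$. Theorem~\ref{thm:blocks}, with $r=2$ and $n=1$, now gives
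\[
\OPT_p(\W)=\Omega(mk^{2/p}/\log^6m).
\]
For large instances this exceeds the bound in~\eqref{eq:no} by more than a factor $\alpha(m)^2$. An approximation algorithm would therefore distinguish the two cases.

\emph{Part (b).} Run the mechanism on the empty dataset to obtain a sample of $\Z$. Answer NO if $\norm{\Z}\le\rho$, where $\rho^2=10^{-6}mk$, and YES otherwise. On a NO instance, \eqref{eq:no} and Markov's inequality give $\Pr[\norm{\Z}>\rho]\le10^6\alpha(m)\theta=o(1)$.

On a YES instance, draw $t$ as above and draw a uniform sign $z_i$ for each attribute, all independently of $\Z$. Let $Y=\{i:z_i=1\}$, and put
\[
\bm{w}=\W(t^Y),\qquad\vv=\sum_{T\text{ a test}}\chi_T(\z)\,\g_T(t).
\]
The inner product $\ip{\bm{w}}{\vv}$ is the number of tests contained in $Y$. It lies in $[0,k]$ and has mean $k/4$, so it is at least $k/8$ with probability at least $1/7$. For large $m$ we also have $\norm{\bm{w}}\le\sqrt k\le\rho$.

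Distinct tests have orthogonal characters, so $\E\vv\vv^\top=(k/m)\bm{I}$. For any fixed $\y$ with $\norm{\y}\le2\rho$, Chebyshev's inequality gives
\[
\Pr\big[|\ip{\y}{\vv}|\ge k/16\big]\le1024\rho^2/(mk)<0.002 .
\]
Let $O=\{\y:\norm{\y}\le2\rho,\ \ip{\y}{\vv}\ge k/16\}$. Then
\[
\Pr[\Z\in O]\le0.002,\qquad\Pr[\bm{w}+\Z\in O]\ge\tfrac17\Pr[\norm{\Z}\le\rho]-0.002 .
\]
For fixed $t$ and $\z$, the vectors $\Z$ and $\bm{w}+\Z$ are distributed as the outputs on the neighbors $\emptyset$ and $\{t^Y\}$. Applying privacy and averaging gives $\Pr[\bm{w}+\Z\in O]\le0.002e+0.01$. Hence $\Pr[\norm{\Z}\le\rho]<1/8$. The test distinguishes the two cases in randomized quasi-polynomial time.
\end{proof}

\end{document}
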